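# Implicit Communication by Several LQG Controllers: The Price of Separation and the Hardness of Exact Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The controller of a linear quadratic Gaussian (LQG) system can send a message to an observer of the state. With noiseless observations, the capacity under a control constraint is given by water-filling, and it is attained by adding a codeword to the optimal control input. This paper shows how far these two results extend to $k$ controllers with independent messages and one receiver. We assume that all parties observe the state without noise and that the input cost is positive definite. First, designing control and coding separately attains at least $1/k$ of the sum capacity. This fraction is the best possible guarantee for every $k$ and every positive control budget. Second, it is coNP-hard to decide whether the controllers can attain the capacity of one controller that owns all their actuators. This statement concerns the operational capacity over all codes, and it holds for integrator plants that split into subsystems of dimension at most two. In the hard instances, $k$ is part of the input, each controller has several actuators, and the capacity gap that we prove is exponentially small in the state dimension. The main tool is a coding theorem that turns proofs of Shannon-type information inequalities into feedback codes.

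**Index Terms.** Implicit communication, LQG control, multiple-access channel, feedback capacity, separation principle, computational complexity.

## I. Introduction

Ants that carry a load together feel one another's efforts through its motion. Robots that move a common object are in a similar position. Each robot affects a state that all of them observe, so each can use its actuators to signal as well as to regulate. Every signal, however, disturbs a task whose cost is borne by the whole team.

Chen and Gündüz [1] formalized this trade-off for a single controller of an LQG system. Their implicit channel capacity is the largest reliable rate at which the control cost exceeds its minimum by at most $V$. For noiseless observations they obtained two results. The capacity $C(V)$ is the value of a water-filling problem. Moreover, a separation principle holds: it is optimal to add an ordinary codeword to the optimal control input. They posed the multiple-access channel formed by several controllers as an open direction.

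We study the sum capacity $C_{\rm mac}(V)$ of that channel when all parties observe the state without noise and the input cost is positive definite. It lies between the sum capacity $C_{\rm sep}(V)$ of separated designs and the capacity $C(V)$ of one controller that owns every actuator. Our contributions are as follows.

1. We determine how much can be gained by giving up separation. For every such system, $C_{\rm mac}(V)\le kC_{\rm sep}(V)$. For every $k$ and $V>0$, there are integrator plants for which the ratio is arbitrarily close to $k$ (Theorem 1).

2. We introduce *pairwise systems*, which are built from one- and two-dimensional subsystems and are described by two graphs on the controllers. The graphs define a linear inequality between entropies. If it is a Shannon-type inequality, then $C_{\rm mac}(V)=C(V)$. If a cut violates it, then $C_{\rm mac}(V)<C(V)$ by an explicit margin (Theorem 2).

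3. We prove that it is coNP-hard to distinguish $C_{\rm mac}(V)=C(V)$ from $C_{\rm mac}(V)\le C(V)-2^{-d}$, where $d$ is the state dimension (Theorem 3). Here $k$ is part of the input and each controller has several actuators. Hence, unless P = NP, the sum capacity cannot be computed to $b$ bits in time polynomial in $b$ and the size of the system.

The third result is notable because the underlying channel is memoryless and Gaussian, with perfect feedback, one receiver and one convex constraint. Without feedback, or with shared messages, its sum capacity is a small convex program.

Section II reviews related work, and Section III defines the model. Section IV treats the separation principle. Section V states the results on pairwise systems and constructs the codes. Section VI contains the converse proofs and the hardness reduction, and Section VII concludes.

### A. Notations

Logarithms are natural, $[k]=\{1,\dots,k\}$, and $x^t=(x_1,\dots,x_t)$. Entropy and differential entropy are $H$ and $h$. The all-ones vector is $\mathbf 1$, and $\mathbf e_j$ is the $j$-th unit row vector. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. A *polymatroid* is a monotone submodular set function $f$ with $f(\emptyset)=0$. In its arguments, juxtaposition denotes union. A linear inequality is *Shannon-type* if it holds for every polymatroid.

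## II. Related Work

Besides [1], communication by one LQG controller was studied by Charalambous, Kourtellaris and Tzortzis [2]. Rips and Sabag [3] and Jahangiri and Talebi [4] use convex optimization for the case where the controller and the receiver share a noisy measurement. Chen and Gündüz [5] apply implicit communication to a leader and a follower. In each of these works only one controller has information to send.

Our model reduces to a Gaussian multiple-access channel with feedback. For a scalar output and individual power constraints, Ozarow [6] found the two-user capacity region. The symmetric sum capacity for more users is due to Kramer [7] and to Sula, Gastpar and Kramer [8]. Thomas [9] proved that feedback at most doubles the sum capacity of that channel, whatever the number of users. Theorem 1 shows that the corresponding factor for the implicit channel is $k$. Its example uses the Schalkwijk–Kailath code [10] at each controller.

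Our codes for pairwise systems combine several known ideas. Two users acquire common information as in the scheme of Cover and Leung [11]. Publishing the sum of two keys in order to merge them is familiar from secret key agreement [12]. Relations between feedback, conditional dependence and key agreement appear in [13], [14]. Abo Khamis, Ngo and Suciu [15] read proofs of Shannon-type inequalities as algorithms for database queries. The conversions in Section V-C are a form of degeneration of subspace arrangements, as studied in representation theory [16], [17]. The new step is to assemble these ingredients into capacity-achieving feedback codes. Our converses are cut-set bounds.

Hardness results are known for other communication models. Leditzky et al. [18] proved NP-hardness for the capacity region of discrete multiple-access channels without feedback, and Li [19] proved that solvability of network coding problems is undecidable. Neither result concerns the Gaussian channel studied here. Hannula [20] showed that validity of an information inequality over nonnegative combinations of step functions is coNP-complete. That is not enough for our purpose, since our codes need validity over all polymatroids. Lemma 5 supplies this stronger property. Its pairwise constraints were suggested by the commutativity gadgets used for nonlocal games [21].

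## III. System Model and Preliminaries

### A. LQG Control Systems with Several Controllers

Consider the plant
$$x_{t+1}=Ax_t+\sum_{i=1}^kB_iu_{i,t}+w_t=Ax_t+Bu_t+w_t,$$
where $x_t\in\mathbb R^d$ and controller $i$ chooses the vector $u_{i,t}$. The noise is i.i.d. $\mathcal N(0,\Psi)$ with $\Psi\succ0$. The initial state is Gaussian and independent of the noise, and $(A,B)$ is controllable. The control cost is
$$J_n=\frac1n\mathbb E\Big[\sum_{t=1}^n(x_t^\top Fx_t+u_t^\top Gu_t)+x_{n+1}^\top Fx_{n+1}\Big],\qquad F\succeq0,\quad G\succ0.$$
Its minimum $J_n^*$ is attained by $u_t=-K_tx_t$, where $\Gamma_{n+1}=F$ and
$$M_t=G+B^\top\Gamma_{t+1}B,\quad K_t=M_t^{-1}B^\top\Gamma_{t+1}A,\quad \Gamma_t=F+A^\top\Gamma_{t+1}A-K_t^\top M_tK_t.$$
As $n-t\to\infty$, $\Gamma_t$ increases to a solution $\Gamma$ of the algebraic Riccati equation. We write $M=G+B^\top\Gamma B$.

Every $M\succ0$ arises from an *integrator plant*. Choose $g>0$ with $M\succ gI$, and set
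$$A=B=I,\qquad G=gI,\qquad F=(M-gI)M^{-1}(M-gI).\tag{1}$$
Then $\Gamma=M-gI$ solves the algebraic Riccati equation. It is the only positive semidefinite solution because $F\succ0$.

### B. The Implicit Multiple-Access Channel

Controller $i$ has a uniformly distributed message $m_i$. The messages are independent of one another, of $x_1$ and of the noise. A code of length $n$ specifies each $u_{i,t}$ as an arbitrary measurable function of $(m_i,x^t)$. The receiver estimates $m=(m_1,\dots,m_k)$ from $x^{n+1}$.

Fix $V>0$. A code is *admissible* if $J_n\le J_n^*+V$. A sum rate $R$ is achievable if there are admissible codes with $n\to\infty$, $H(m)\ge nR$ and vanishing error probability. The supremum of these rates is $C_{\rm mac}(V)$.

Define the communication signal $s_t=u_t+K_tx_t$. Since the state is public, controller $i$ can choose its part of $s_t$ freely, and everyone observes
$$y_t=x_{t+1}-(A-BK_t)x_t=Bs_t+w_t.\tag{2}$$

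**Lemma 1.** (i) A sequence of feedback codes for (2) with $\frac1n\sum_t\mathbb E[s_t^\top Ms_t]\le V+o(1)$ becomes admissible after appending $o(n)$ steps with $s_t=0$.

(ii) Consider admissible codes with vanishing error probability, and let $n'=n-\lceil\sqrt n\rceil$. Then $\frac1{n'}\sum_{t\le n'}\mathbb E[s_t^\top Ms_t]\le V+o(1)$, and for every $T\subseteq[k]$,
$$H(m_T)\le\sum_{t\le n'}\big[h(y_t\mid m_{T^c},x^t)-h(w_t)\big]+o(n).\tag{3}$$

*Proof:* See Appendix A.

If one controller owns all the actuators and messages, the capacity is [1]
$$C(V)=\max\Big\{\tfrac12\log\det(I+\Psi^{-1}B\Phi B^\top):\ \Phi\succeq0,\ \operatorname{Tr}(M\Phi)\le V\Big\}.\tag{4}$$
This is solved by water-filling on the eigenvalues of $M^{-1/2}B^\top\Psi^{-1}BM^{-1/2}$. (The explicit formula in [1, Theorem 1] uses only the diagonal of a transformed cost matrix. It agrees with (4) when that matrix is diagonal. We work with (4) throughout.)

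A code is *separated* if each controller's part of $s_t$ depends only on its message and on $t$. Such a code uses (2) without feedback. By the standard theorem for Gaussian vector multiple-access channels [22], the sum capacity $C_{\rm sep}(V)$ of separated codes is (4) with $\Phi$ restricted to be block diagonal, with one block per controller.

## IV. The Price of Separation

### A. A Sharp Bound

**Theorem 1.** For every system of Section III and every $V>0$,
$$C_{\rm sep}(V)\le C_{\rm mac}(V)\le\min\{C(V),\,kC_{\rm sep}(V)\}.$$
For every $k\ge2$, $V>0$ and $\delta>0$, there is an integrator plant with $k$ single-input controllers such that $C_{\rm mac}(V)\ge(k-\delta)C_{\rm sep}(V)$.

In the example, the cost mainly penalizes motion of the centroid. The disturbances are negatively correlated and nearly cancel there. Each controller makes its signal a function of its own past disturbances, so the signals inherit this cancellation. All $k$ controllers then communicate for about the cost that one would incur alone. The upper bound is proved in Section VI-A.

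### B. Achievability Proof

For $0<\epsilon<1$, take the plant (1) with
$$\Psi^{-1}=\epsilon I+(1-\epsilon)\mathbf 1\mathbf 1^\top,\qquad M=\epsilon^2I+(1-\epsilon^2)\mathbf 1\mathbf 1^\top.$$
For diagonal $\Phi$, the constraint in (4) is $\operatorname{Tr}\Phi\le V$. Also $\Phi^{1/2}\Psi^{-1}\Phi^{1/2}\preceq\epsilon\Phi+vv^\top$, where $v=\Phi^{1/2}\mathbf 1$ and $|v|^2\le V$. Therefore
$$C_{\rm sep}(V)\le\tfrac12\log(1+V)+\tfrac12\epsilon V.\tag{5}$$

Put $p=V/\operatorname{Tr}(M\Psi)$. At time 1, controller $i$ sends a point $\theta_i$ of an equally spaced constellation in $[-1,1]$, and thereby learns the $i$-th coordinate of $w_1$. The later signals are
$$s_2=\sqrt p\,w_1,\qquad s_{t+1}=\sqrt{1+p}\,\Big(s_t-\frac p{1+p}y_t\Big)=\frac{s_t-pw_t}{\sqrt{1+p}}\quad(t\ge2).$$
Each controller can compute its own coordinate. By induction $s_t\sim\mathcal N(0,p\Psi)$ for $t\ge2$, so each of these steps costs $V$.

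Unrolling the recursion shows that $s_2$ equals a known function of $y^n$ plus $(1+p)^{-(n-1)/2}s_{n+1}$. The receiver therefore knows $\theta=y_1-w_1$ up to a Gaussian error of covariance $(1+p)^{-(n-1)}\Psi$. Every controller attains any rate below $\frac12\log(1+p)$, so $C_{\rm mac}(V)\ge\frac k2\log(1+p)$. Finally,
$$\operatorname{Tr}(M\Psi)=\frac{k-(k-1)\epsilon^2}{k-(k-1)\epsilon}+(k-1)\epsilon\to1\quad\text{as }\epsilon\to0.$$
Thus $p\to V$, and comparison with (5) proves the claim. ∎

## V. Attaining the Single-Controller Capacity

### A. Pairwise Systems

Take two loopless multigraphs on $[k]$, with *supply edges* $\mathcal E_s$ and *demand edges* $\mathcal E_d$. Each demand edge $e$ has a parameter $p_e\in(0,1]$.

The state is divided into blocks. Each edge gives a two-dimensional block, in which each endpoint actuates one coordinate. In addition, controller $i$ has $1+\deg(i)$ private one-dimensional blocks, where $\deg(i)$ counts its supply edges. Block $e$ has a noise covariance $\Psi_e$ and a nominal signal covariance $\Phi_e$:

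| Block | $\Psi_e$ | $\Phi_e$ | $C_e=\frac12\log\det(I+\Psi_e^{-1}\Phi_e)$ |
|---|---|---|---|
| supply | $\frac12(I+\mathbf 1\mathbf 1^\top)$ | $I$ | $\frac12\log5$ |
| demand | $I$ | $\frac{p_e}2\mathbf 1\mathbf 1^\top$ | $r_e:=\frac12\log(1+p_e)$ |
| private | $1$ | $1$ | $\frac12\log2$ |

Let $\Psi$ and $\Phi$ be the direct sums of these matrices, and set
$$M=(\Psi+\Phi)^{-1},\qquad V=\operatorname{Tr}(M\Phi).$$
Then $M\succeq\frac25I$. The *pairwise system* is the plant (1) with $g=\frac13$, together with this budget $V$. The concave objective in (4) has gradient $M/2$ at $\Phi$. Hence $\Phi$ is optimal and $C(V)=\sum_eC_e$.

On a demand block, the optimal signal requires two controllers to send the same codeword. They must therefore share information that the receiver lacks. A supply block creates such information. Each endpoint can decode the other at rate $\frac12\log\frac73$, while the receiver learns only $\frac12\log5$ in total. The surplus is
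$$c=\log\tfrac73-\tfrac12\log5=\tfrac12\log\tfrac{49}{45}.$$
The question is whether these surpluses can be moved to the pairs that need them.

### B. Capacity and Its Complexity

For a polymatroid $f$ on $[k]$, define the information distance
$$\rho_f(u,v)=2f(uv)-f(u)-f(v)\ge0.$$
A set $T$ *cuts* an edge if it contains exactly one endpoint.

**Theorem 2.** Consider a pairwise system of state dimension $d$.

(a) If every polymatroid $f$ on $[k]$ satisfies
$$c\sum_{uv\in\mathcal E_s}\rho_f(u,v)\ \ge\sum_{e=uv\in\mathcal E_d}r_e\,\rho_f(u,v),\tag{6}$$
then $C_{\rm mac}(V)=C(V)$.

(b) Suppose that for some $T\subseteq[k]$,
$$\Delta:=\sum_{e\in\mathcal E_d\text{ cut by }T}r_e-c\,\big|\{e\in\mathcal E_s\text{ cut by }T\}\big|>0.$$
Then $C_{\rm mac}(V)\le C(V)-\Delta^2/(25d^2)$.

The hypothesis of (b) says that (6) fails for the step function that equals 1 on sets meeting $T$ and 0 on the others. Each $\rho_f$ is a pseudometric, by (10) below. Every pseudometric on at most four points is a nonnegative combination of cut metrics [23]. Thus (a) and (b) cover all pairwise systems with $k\le4$. For general $k$ they cover enough systems to give the next result.

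**Theorem 3.** Given a pairwise system with rational parameters, it is coNP-hard to distinguish $C_{\rm mac}(V)=C(V)$ from $C_{\rm mac}(V)\le C(V)-2^{-d}$. The number of controllers is part of the input.

For these systems $C(V)$ is half a sum of logarithms of rationals, which is easy to evaluate. Computing $C_{\rm mac}(V)$ to within $2^{-d-2}$ is therefore NP-hard. We prove Theorem 2(a) in the rest of this section. Theorems 2(b) and 3 are proved in Section VI.

### C. From Information Inequalities to Codes

Suppose that a group $X$ of controllers knows a bit, and a group $X'$ knows another. The members of $X\cap X'$ can jointly announce the sum of the two bits. One step later, all members of $X\cup X'$ know the first bit and can jointly announce it. This mirrors the inequality $f(X)+f(X')\ge f(X\cap X')+f(X\cup X')$.

To follow a whole proof, we must compose many such moves without making an announcement wait for itself. The next definition handles the scheduling.

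Let $D$ be the unit delay on streams of bits, and let $\mathcal R=\mathbb F_2[D,D^{-1}]$. We write $O(D^a)$ for a vector over $\mathcal R$ that contains only powers of $D$ with exponent at least $a$. A *list* is a finite sequence of subsets of $[k]$, which may be empty. We write $+$ for concatenation and $a\mathcal X$ for $a$ copies of $\mathcal X$.

For lists $\mathcal X=(X_1,\dots,X_N)$ and $\mathcal Y=(Y_1,\dots,Y_N)$, write $\mathcal X\to\mathcal Y$ if there is an $N\times N$ matrix $\Theta$, invertible over $\mathcal R$, with the following property. For every $j$ and every $i\in Y_j$, some row vector $\phi\in\mathcal R^N$ satisfies
$$\phi_l=0\ \text{ whenever } i\notin X_l,\qquad \phi\,\Theta=\mathbf e_j+O(D).\tag{7}$$
To interpret this, let the stream $\xi_l$ be known to $X_l$, and put $\zeta=\Theta^{-1}\xi$. Then (7) says that each member of $Y_j$ can compute the present symbol of $\zeta_j$ from its own streams and the strict past of $\zeta$.

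**Lemma 2.** The relation $\to$ is reflexive and transitive, and it is preserved by concatenation and reordering. Moreover, $(X,X')\to(X\cap X',X\cup X')$, and $(X)\to(X')$ whenever $X'\subseteq X$.

*Proof:* Identity, block diagonal and permutation matrices give every claim except transitivity and the merging of $X$ and $X'$.

For merging, take $\zeta_1=\xi_1+\xi_2$ and $\zeta_2=D\xi_1$. This map is invertible over $\mathcal R$. Members of $X\cap X'$ compute $\zeta_1$, members of $X$ compute $\zeta_2$, and members of $X'$ compute $D\xi_2=\zeta_2+D\zeta_1$. This verifies (7).

For transitivity, let $\Theta_1$ witness $\mathcal X\to\mathcal Y$, and let $\Theta_2$ witness $\mathcal Y\to\mathcal Z$. Set $\Theta(D)=\Theta_1(D^L)\Theta_2(D)$, which is invertible over $\mathcal R$. Fix $j$ and $i\in Z_j$, and let $\psi$ be the vector in (7) for $\Theta_2$. For each $l$ with $i\in Y_l$, let $\phi^{(l)}$ be the vector in (7) for $\Theta_1$. Define
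$$\phi=\sum_{l:\,i\in Y_l}\psi_l(D)\,\phi^{(l)}(D^L).$$
This vector has the required support, and
$$\phi\,\Theta=\sum_l\psi_l\big(\mathbf e_l+O(D^L)\big)\Theta_2=\mathbf e_j+O(D)+O(D^{L-L_0}),$$
where $L_0$ does not depend on $L$. One large $L$ serves all the finitely many pairs $(i,j)$. ∎

**Lemma 3.** Let $\mathcal X$ and $\mathcal Y$ be lists of equal length such that $\sum_lf(X_l)\ge\sum_lf(Y_l)$ for every polymatroid $f$. Then there are an integer $q\ge1$ and a list $\mathcal Z$ such that
$$a\mathcal X+\mathcal Z\to a\mathcal Y+\mathcal Z\quad\text{for every positive multiple }a\text{ of }q.$$

*Proof:* The lengths are equal, so adding a constant to $f$ does not affect the inequality. It therefore holds for all monotone submodular functions, with any value at $\emptyset$.

By Farkas' lemma over the rationals, for some integer $q\ge1$ the linear form $q\sum_l(f(X_l)-f(Y_l))$ is identically a finite sum of terms
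$$f(X)+f(X')-f(X\cap X')-f(X\cup X')\qquad\text{and}\qquad f(X)-f(X'),\ \ X'\subseteq X.$$
Let $\mathcal P$ list the sets that occur in these terms with a plus sign, and let $\mathcal Z$ list those with a minus sign. Lemma 2 gives $\mathcal P\to\mathcal Z$.

Comparing coefficients shows that $q\mathcal X+\mathcal Z$ is a reordering of $q\mathcal Y+\mathcal P$. Hence $q\mathcal X+\mathcal Z\to q\mathcal Y+\mathcal Z$. Apply this relation $a/q$ times. ∎

The list $\mathcal Z$ does not grow with $a$, so its share of the rate can be made negligible.

### D. Achievability Proof

The supply blocks use the following version of the Cover–Leung step.

**Lemma 4.** Let $0<\eta<c$. For $\ell$ uses of a supply block, there are two codebooks of rate $\frac12\log\frac73-\eta+o(1)$ and a map from message pairs to at most $e^{\ell(c-\eta)}$ bins, with the following properties as $\ell\to\infty$. Each endpoint decodes the other's message. The receiver decodes both messages if it is given their bin. The average error probabilities vanish, and the expected cost per step is at most $\operatorname{Tr}(M_e\Phi_e)+o(1)$, where $M_e=(\Psi_e+\Phi_e)^{-1}$.

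*Proof:* See Appendix B.

*Proof of Theorem 2(a):* Fix $0<\eta<c$. Put $\hat c=\lceil c/(2\eta)\rceil$ and $\hat r_e=\lceil r_e/(2\eta)\rceil-1$. Form two lists as follows.

- Each supply edge $uv$ adds $2\hat c$ copies of $\{u,v\}$ to $\mathcal X$. It adds $\hat c$ copies each of $\{u\}$ and $\{v\}$ to $\mathcal Y$.
- Each demand edge $e=uv$ adds $\hat r_e$ copies each of $\{u\}$ and $\{v\}$ to $\mathcal X$. It adds $2\hat r_e$ copies of $\{u,v\}$ to $\mathcal Y$.

The lists have equal length. By (6) and $\rho_f\ge0$,
$$\sum_lf(X_l)-\sum_lf(Y_l)=\hat c\sum_{\mathcal E_s}\rho_f-\sum_{\mathcal E_d}\hat r_e\rho_f\ge0.$$
Apply Lemma 3 with $a$ at least the length of $\mathcal Z$, and let $\Theta$ be the resulting matrix. Let $\lambda$ bound the absolute values of all exponents in $\Theta^{-1}$ and in the vectors $\phi$ of (7).

The code has $L+2\lambda+1$ frames of $\ell$ steps. A stream symbol consists of $\lfloor\ell\eta/(a\log2)\rfloor$ bits, on which all maps act bitwise. Thus $a$ streams together have rate $\eta-o(1)$.

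*Source streams.* In each frame $\tau\in[L]$, every supply block carries fresh messages by Lemma 4. Its bin index fills the symbols $\xi_l(\tau)$ of the $2a\hat c$ streams belonging to that edge. The index fits because $2\hat c\eta\ge c$, and both endpoints know it at the end of the frame.

Each singleton stream in $a\mathcal X$ is filled with fresh message bits of its owner. The source streams in $\mathcal Z$ are zero, and all source streams are zero outside $[L]$.

*Announcements.* The stream $\zeta=\Theta^{-1}\xi$ vanishes outside $[1-\lambda,L+\lambda]$. Its value $\zeta(\tau)$ is announced in frame $\tau+\lambda+1$, and all parties decode it at the end of that frame.

Suppose that no error has occurred before this frame. Each controller then knows its source streams through index $\tau+\lambda$, as well as all of $\zeta$ before index $\tau$. By (7), it can compute each symbol $\zeta_j(\tau)$ whose group contains it. The symbols are sent as follows.

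- The endpoints of a demand edge map its $2a\hat r_e$ symbols to the same codeword of power at most $p_e/2$. The signal-to-noise ratio available is $p_e$, and the rate is at most $2\hat r_e\eta<r_e$.
- Controller $i$ sends its singleton symbols in $a\mathcal Y$ over its private blocks. Their rate is at most $\hat c\eta\deg(i)$.
- Each target symbol in $\mathcal Z$ is a sum of source symbols with indices at most $\tau+\lambda$. Assign each nonzero source stream to one controller that knows it. Every controller sends its own part of each sum over its private blocks. This takes rate at most $\eta$ per controller.

The private blocks have room for this traffic, because $\hat c\eta$ and $2\eta$ are both less than $\frac12\log2$. Each controller uses its remaining private capacity, less a margin $\eta$, for further fresh messages. On the demand and private blocks we use Gaussian channel codes with vanishing maximal error and a power constraint on every codeword.

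*Decoding and cost.* The receiver obtains $\zeta$, computes $\xi=\Theta\zeta$, and uses the bin indices to decode the supply blocks. The number of frames is fixed, so a union bound over the first error shows that the error probability vanishes as $\ell\to\infty$.

The cost is additive over blocks. The supply and private blocks cost at most their nominal values plus $o(1)$. A demand block costs at most its nominal value when its endpoints agree. Otherwise it costs a bounded amount per step, and this event has vanishing probability. Hence the cost is at most $V+o(1)$, and Lemma 1(i) applies.

*Rate.* Let $C_{\rm priv}$ be the total capacity of the private blocks. The fresh messages in each of the first $L$ frames have total rate at least
$$|\mathcal E_s|\big(\log\tfrac73-2\eta\big)+\sum_{e\in\mathcal E_d}2\hat r_e\eta+\big(C_{\rm priv}-2\hat c\eta|\mathcal E_s|-2k\eta\big)-o(1).$$
Let $\ell\to\infty$, then $L\to\infty$, and finally $\eta\to0$. Since $\log\frac73-c=\frac12\log5$, the sum rate tends to $\sum_eC_e=C(V)$. ∎

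## VI. Proofs

### A. Converse Proof of Theorem 1

Taking $T=[k]$ in (3) gives $C_{\rm mac}(V)\le C(V)$, by the Gaussian entropy bound and concavity of $\log\det$.

Next take $T=\{i\}$, and let $\Phi_t=\mathbb E\operatorname{Cov}(s_t\mid m_{T^c},x^t)$. The conditioning determines all signals except that of controller $i$. Hence only the $i$-th diagonal block of $\Phi_t$ can be nonzero. Moreover, $\operatorname{Tr}(M\Phi_t)\le\mathbb E[s_t^\top Ms_t]$ and
$$h(y_t\mid m_{T^c},x^t)-h(w_t)\le\tfrac12\log\det(I+\Psi^{-1}B\Phi_tB^\top).$$
Averaging over $t\le n'$ gives $H(m_i)\le nC_{\rm sep}(V)+o(n)$. Sum over $i$. ∎

### B. Converse Proof of Theorem 2

We prove part (b). Let $R=C(V)-\delta\ge0$ be achievable. By Lemma 1(ii), along a subsequence $\frac1{n'}\sum_{t\le n'}\mathbb E[s_ts_t^\top]$ converges to a matrix $\bar\Phi$ with $\operatorname{Tr}(M\bar\Phi)\le V$. Let $\bar\Phi_e$ be its diagonal block for $e$, and put
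$$E_e=M_e^{1/2}(\bar\Phi_e-\Phi_e)M_e^{1/2},\qquad E=\bigoplus_eE_e.$$
Then $I+E\succ0$ and $\operatorname{Tr}E\le0$, so every eigenvalue $\mu$ of $E$ lies in $(-1,d-1]$. On this interval, $\log(1+\mu)\le\mu-\mu^2/(2d)$.

In (3) we bound the entropy of $y_t$ by the sum of the entropies of its blocks. The noise entropy splits exactly. For the set $[k]$, this gives
$$R\le C(V)+\tfrac12\log\det(I+E)\le C(V)-\frac{\|E\|_F^2}{4d}.$$
Consequently,
$$\|E\|_*\le\sqrt d\,\|E\|_F\le2d\sqrt\delta.\tag{8}$$

Now add the bounds (3) for $T$ and $T^c$. In the limit, each block contributes as follows.

1. A block whose owners lie on one side contributes to only one of the two bounds. Its contribution is at most $C_e+\frac12\operatorname{Tr}E_e$.

2. In a cut supply block, each bound conditions on one of the two inputs. The diagonal entries of $\Psi_e^{-1}$ equal $\frac43$, so the total is at most
$$\sum_{j=1}^2\tfrac12\log\big(1+\tfrac43(\bar\Phi_e)_{jj}\big)\le\log\tfrac73+\tfrac27\operatorname{Tr}(M_e^{-1}E_e)\le C_e+c+\|E_e\|_*.$$

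3. In a cut demand block with inputs $s_u$ and $s_v$, subtract the known input from both outputs. Each bound then receives at most $\frac12\mathbb E(s_u-s_v)^2$ per step. The vector $z=(1,-1)^\top$ satisfies $\Phi_ez=0$ and $M_ez=z$. Thus the total is at most
$$z^\top\bar\Phi_ez=z^\top E_ez\le C_e-r_e+2\|E_e\|_*.$$

Summing over blocks yields
$$R\le C(V)-\Delta+2\|E\|_*.\tag{9}$$
By (8) and (9), $\Delta\le\delta+4d\sqrt\delta$. Since $\delta\le C(V)\le d$, this gives $\Delta\le5d\sqrt\delta$. ∎

### C. Proof of Theorem 3

For a polymatroid $f$, write $f(U|S)=f(US)-f(S)$ and $I_f(U;W|S)=f(U|S)-f(U|WS)$. Both are nonnegative, and $f(U|S)$ decreases as $S$ grows. For a triple of vertices, define the slack
$$\sigma_f(u,v,w)=\tfrac12\big[\rho_f(u,v)+\rho_f(v,w)-\rho_f(u,w)\big]=I_f(u;w|v)+f(v|uw).\tag{10}$$
We use two consequences of the chain rule:
$$I_f(U;W|S)\le I_f(U';W|S)+f(U|U'S),\tag{11}$$
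$$I_f(U;W|SZ)\le I_f(U;W|S)+I_f(UW;Z|S).\tag{12}$$
They follow by expanding $I_f(UU';W|S)$ and $I_f(U;WZ|S)$, respectively.

Take a 3-CNF formula in variables $z_1,\dots,z_\nu$, with three distinct variables in each clause. Deciding whether such a formula is unsatisfiable is coNP-complete.

Introduce two vertices $\mathsf 0$ and $\mathsf 1$, one vertex for each literal, and one vertex $\alpha\wedge\beta=\beta\wedge\alpha$ for each pair of literals of different variables. Let $\mathcal T$ consist of the following triples.

- (T1) $(z,\mathsf 0,\bar z)$ and $(z,\mathsf 1,\bar z)$ for each variable $z$.
- (T2) $(\mathsf 0,\alpha\wedge\beta,\beta)$ for each ordered pair $(\alpha,\beta)$ of literals of different variables.
- (T3) $(\alpha\wedge\beta,\alpha,\alpha\wedge\bar\beta)$ for each such ordered pair.
- (T4) $(\mathsf 0,\bar\alpha\wedge\bar\beta,\gamma)$ for each clause $\alpha\vee\beta\vee\gamma$.

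**Lemma 5.** Suppose that the formula is unsatisfiable. If a polymatroid $f$ has slack at most $\epsilon$ on every triple in $\mathcal T$, then $f(\mathsf 1|\mathsf 0)\le4^{\nu+1}\epsilon$.

*Proof:* By (10), each $(u,v,w)\in\mathcal T$ satisfies $f(v|uw)\le\epsilon$ and $I_f(u;w|v)\le\epsilon$. Let $\mathcal S_j$ be the family of sets that consist of $\mathsf 0$ and one literal of each of $z_1,\dots,z_j$.

*Step 1: opposite literals remain nearly independent.* For $0\le j<\nu$, let
$$\iota_j=\max\{I_f(z_l;\bar z_l|S):S\in\mathcal S_j,\ l>j\}.$$
By (T1), $\iota_0\le\epsilon$. Take $S\in\mathcal S_j$, a literal $\alpha$ of $z_{j+1}$, and a variable $z=z_l$ with $l>j+1$. Put $v=z\wedge\bar\alpha$ and $v'=\bar z\wedge\bar\alpha$. By (T2) and (T3),
$$f(z|S\alpha v)\le f(z\wedge\alpha\mid\mathsf 0,\alpha)+f(z\mid z\wedge\alpha,\,v)\le2\epsilon,$$
and likewise $f(\bar z|S\alpha v')\le2\epsilon$. By (T2), we also have $f(v|Sz)\le\epsilon$, $f(v'|S\bar z)\le\epsilon$ and $f(vv'|S\bar\alpha)\le2\epsilon$. Applying (11), then (12), and then (11) again,
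$$\begin{aligned}
I_f(z;\bar z|S\alpha)&\le I_f(v;v'|S\alpha)+4\epsilon\\
&\le I_f(v;v'|S)+I_f(vv';\alpha|S)+4\epsilon\\
&\le I_f(z;\bar z|S)+I_f(\bar\alpha;\alpha|S)+8\epsilon.
\end{aligned}$$
Thus $\iota_{j+1}\le2\iota_j+8\epsilon$, which gives $\iota_j\le9\cdot2^j\epsilon$.

*Step 2: a complete assignment nearly determines $\mathsf 1$.* Let $\omega_j=\max_{S\in\mathcal S_j}f(\mathsf 1|S)$. Given $S\in\mathcal S_\nu$, consider the assignment that makes all its literals false. It violates some clause $\alpha\vee\beta\vee\gamma$, so $\alpha,\beta,\gamma\in S$.

Add to $S$, in order, the vertices $\bar\alpha\wedge\bar\beta$, $\bar\alpha\wedge\beta$, $\bar\alpha$ and $\mathsf 1$. Each addition raises $f$ by at most $\epsilon$, by (T4), (T2), (T3) and (T1), respectively. Hence $\omega_\nu\le4\epsilon$.

*Step 3: removing the literals.* For $S\in\mathcal S_j$ and $z=z_{j+1}$, inequality (11) with $U=\mathsf 1$, $U'=z$ and $W=\bar z$ reads
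$$f(\mathsf 1|S)\le f(\mathsf 1|Sz)+f(\mathsf 1|S\bar z)+I_f(z;\bar z|S).$$
So $\omega_j\le2\omega_{j+1}+\iota_j$. Since $\nu\ge3$,
$$f(\mathsf 1|\mathsf 0)=\omega_0\le4\cdot2^\nu\epsilon+9\sum_{j=0}^{\nu-1}4^j\epsilon\le4^{\nu+1}\epsilon.\qquad∎$$

We now build the pairwise system. Make a second copy of the construction in which the roles of $\mathsf 0$ and $\mathsf 1$ are exchanged and all other vertices are new. The vertices of the two copies are the controllers.

For every triple $(u,v,w)$ in either copy, add supply edges $uv$ and $vw$. Also add a demand edge $uw$ with $p_e=\frac4{45}$, so that $r_e=c$. Finally, add one demand edge between $\mathsf 0$ and $\mathsf 1$ with parameter $4^{-\nu-3}$. Its rate $r_*$ satisfies
$$4^{-\nu-4}\le r_*\le\tfrac1{32}\,4^{-\nu-1}.$$
All system matrices and $V$ are rational and can be computed in polynomial time. By (10), the left side of (6) minus its right side is
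$$2c\sum_{\text{triples}}\sigma_f-r_*\,\rho_f(\mathsf 0,\mathsf 1).\tag{13}$$

*Unsatisfiable formulas.* Given $f$, let $\epsilon$ be the largest slack among the triples. Applying Lemma 5 to both copies gives
$$\rho_f(\mathsf 0,\mathsf 1)=f(\mathsf 1|\mathsf 0)+f(\mathsf 0|\mathsf 1)\le2\cdot4^{\nu+1}\epsilon.$$
All slacks are nonnegative, so (13) is at least $2\epsilon(c-\frac1{32})$. This is nonnegative because $c\ge\frac2{49}$. By Theorem 2(a), $C_{\rm mac}(V)=C(V)$.

*Satisfiable formulas.* Fix a satisfying assignment. Label each vertex of the first copy by its truth value, and each new vertex of the second copy by the opposite of its truth value. The vertices $\mathsf 0$ and $\mathsf 1$ have labels 0 and 1. Let $T$ be the set of vertices with label 1.

In each of (T1)–(T4), whenever the outer vertices have the same label, the middle vertex has that label too. Hence each triple has as many cut supply edges as cut demand edges. The extra edge is cut, so $\Delta=r_*$. Theorem 2(b) gives
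$$C(V)-C_{\rm mac}(V)\ge\frac{2^{-4\nu-16}}{25d^2}.$$
There are at least $16\nu(\nu-1)$ triples, and each accounts for ten state coordinates. Thus $d\ge320\nu$, and the gap is at least $2^{-d}$. ∎

## VII. Conclusion and Future Work

With noiseless observations, implicit communication by one controller has a water-filling capacity and obeys a separation principle. We have found limits to extending either result to several controllers. Separation can lose a factor arbitrarily close to $k$, and never more. The sum capacity is NP-hard to compute to exponential precision, because attaining the water-filling bound can be equivalent to the unsatisfiability of a Boolean formula.

Our reduction does not exclude approximation to inverse-polynomial accuracy. It also leaves open the cases of a fixed number of controllers and of one actuator per controller. For pairwise systems with five or more controllers, the remaining case is that (6) holds for every cut but fails for some polymatroid. Settling it would require either a converse stronger than the one used here or codes that go beyond Shannon-type inequalities.

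## Appendix A

*Proof of Lemma 1:* Completing squares in the Riccati recursion gives, for every code of finite cost,
$$n(J_n-J_n^*)=\sum_{t=1}^n\mathbb E[s_t^\top M_ts_t].$$
Part (i) follows from $M_t\preceq M$ and $V>0$.

For $t\le n'$, we have $M_t\succeq(1-o(1))M$ uniformly, which gives the cost bound in (ii). Since $M_t\succeq G\succ0$, an admissible code also has $\sum_{t\le n}\mathbb E|s_t|^2=O(n)$. Its mutual information is therefore $O(n)$, and so is $H(m)$ by Fano's inequality.

Given $x_1$, the sequences $x^{t+1}$ and $y^t$ determine each other. Fano's inequality and the chain rule now give (3) with the sum running to $n$. Each of its last $\lceil\sqrt n\rceil$ terms is $O(\log n)$, so these terms can be absorbed in $o(n)$. ∎

## Appendix B

*Proof of Lemma 4:* Draw both codebooks with i.i.d. $\mathcal N(0,1)$ entries. Assign each message pair independently and uniformly to one of $\lfloor e^{\ell(c-\eta)}\rfloor$ bins. All parties use joint typicality decoding [22], and the receiver searches only the given bin.

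For these inputs, the mutual information between one input and the output, given the other input, is $\frac12\log\frac73$. This exceeds each codebook's rate. Hence, with probability tending to one, no wrong pair that shares a message with the true pair is typical. In particular, both endpoints decode correctly.

The mutual information between both inputs and the output is $\frac12\log5$. Consider the pairs that are wrong in both messages, typical, and in the correct bin. Up to an arbitrarily small typicality margin, their expected number has exponent at most
$$\log\tfrac73-2\eta-\tfrac12\log5-(c-\eta)=-\eta.$$
So the ensemble error probability is at most some positive $\epsilon_\ell\to0$.

The ensemble cost per step is $\operatorname{Tr}(M_e\Phi_e)$. By Markov's inequality, the codes with error at most $\sqrt{\epsilon_\ell}$ have probability at least $1-\sqrt{\epsilon_\ell}$. One of them costs at most $\operatorname{Tr}(M_e\Phi_e)/(1-\sqrt{\epsilon_\ell})$. ∎
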